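\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{2-EFX Allocations of Chores for Three Subadditive Agents:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible chores among three agents with monotone subadditive cost functions. Afshinmehr, Ansaripour, Danaei and Mehlhorn proved by a long case analysis that a 2-approximate EFX allocation always exists and can be computed in polynomial time from value oracles. We give a self-contained proof of about one page. It has two cases, uses subadditivity in a single inequality, and gives an algorithm with $O(m)$ steps. The main observation is that if some chore is among the two most costly for two of the agents, then these two can form all three bundles on their own and let the third agent choose first. A short additional argument shows that this can be done in every instance. Hence only two of the three monotone cost functions need to be subadditive, and the remaining agent can be made envy-free.
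\end{abstract}

\section{Introduction}

\subsection{Background}

An allocation is envy-free if every agent likes her own bundle at least as much as any other. With indivisible items this may be impossible, so one allows envy that disappears when a single item is removed. Envy-freeness up to one item (EF1) asks that some item have this effect. It can always be achieved for monotone preferences, both for goods \citep{LMMS} and for chores \citep{BSV}. Envy-freeness up to any item (EFX) asks that every item of the relevant bundle have this effect \citep{CKMPSW}. It is much harder to achieve, and is often relaxed by a multiplicative factor.

\subsection{EFX and Approximate EFX for Goods}

\citet{PR} obtained EFX for two agents with monotone valuations, and a $1/2$-approximation for any number of subadditive agents. \citet{CGM} obtained EFX for three additive agents. \citet{AACGMM} simplified and extended that result by working with partitions and recording which bundles are feasible for which agent. For general monotone valuations, EFX allocations need not exist \citep{AMM}.

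\subsection{EFX and Approximate EFX for Chores}

For three agents with additive costs, \citet{ZW} achieved the factor $2+\sqrt6$. \citet{AADM} improved the factor to 2, for all monotone subadditive costs and in polynomial time. This is the theorem we reprove. Their argument builds a partial allocation in which every agent sees two bundles that are at least as costly as each unallocated chore, and completes it by top trading envy cycle elimination \citep{BSV}. The first step takes thirteen cases, two of which branch further over several pages and sometimes produce a full allocation directly. The proof also assumes that there are no ties and invokes a separate theorem for $m\le5$. The authors ask for a more elegant argument.

\citet{CS} independently proposed the same plan for three additive agents. \citet{AADM} found a gap in that proof, and the revised version closes it with a further stage that adds chores and may reassign bundles. \citet{GM} proved that 2-EFX allocations exist for any number of additive agents, which answers the request for a cleaner existence proof in the additive case. They start from a theorem of \citet{Mahara} that rests on a fixed-point argument, and they obtain neither polynomial time nor the subadditive case. For any number of additive agents, the factor $3+\varepsilon$ can be achieved in polynomial time \citep{Murhekar,QFLLC}.

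On the negative side, exact EFX can fail for four additive agents \citep{HT}. For three agents, no factor below $2^{1/3}$ can be guaranteed with monotone subadditive costs \citep{Chr}, and no finite factor with general monotone costs \citep{CS}.

\subsection{Our Contribution}

\paragraph{A Short Proof.}
We prove the theorem of \citet{AADM}, including its algorithmic part, without using any earlier result (Theorem~\ref{thm:main}). Call an agent's two most costly chores her \emph{top pair}. The earlier three-agent proofs spend nearly all their effort on instances in which top pairs overlap, because their starting allocation has to suit all three agents. We show that an overlap makes the instance easy. If the top pairs of two agents intersect, they contain at most three chores together. We put these in separate bundles and ignore the third agent. The other chores are then added one at a time, so that the first two agents can always share any two of the three bundles. Finally, the third agent takes the bundle she likes best. This one argument replaces twelve of the thirteen cases, including both long ones.

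\paragraph{One General Cost Function.}
The same method gives a stronger theorem. If two agents have monotone subadditive costs and the third has any monotone cost function, there is a 2-EFX allocation in which the third agent envies nobody (Theorem~\ref{thm:general}). The proof of Theorem~\ref{thm:main} does not depend on this extension.

\paragraph{Ideas from Earlier Work.}
Dividing so that one agent with unknown preferences can choose first is known as division with a \emph{secretive} agent \citep{Woodall,AFP}. Our invariant is the three-agent form of the Hall-type condition of \citet{ABR}. They maintain it for EF1 while adding goods one at a time, and use rent division to select the receiving bundle. For three agents we use a direct rule instead (Lemma~\ref{lem:flexible}). \citet{KMS} maintain a matching between agents and feasible bundles while inserting chores, and \citet{AADM} let one agent choose first in their result on tEFX. Lemmas~\ref{lem:step} and~\ref{lem:trading} are the extension argument of \citet{AADM} and \citet{CS}, which builds on \citet{BSV}; we include their short proofs. The starting allocation for disjoint top pairs is Case~D21 of \citet{AADM}.

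\section{Preliminaries}

There are three agents and a set $[m]=\{1,\dots,m\}$ of chores. We write $c$ for the singleton $\{c\}$. Agent $i$ has a cost function $C_i:2^{[m]}\to\mathbb R_{\ge0}$. Throughout the paper, cost functions are \emph{monotone}: $C_i(S)\le C_i(S')$ whenever $S\subseteq S'$. We call $C_i$ \emph{subadditive} if $C_i(S\cup S')\le C_i(S)+C_i(S')$ for all disjoint $S,S'$. Ties and zero costs are allowed. Costs are accessed through value oracles, and an oracle call or an arithmetic operation counts as one step.

A \emph{partition} is a triple $X=(X_1,X_2,X_3)$ of pairwise disjoint, possibly empty, sets of chores, called \emph{bundles}. Chores in no bundle are \emph{unallocated}, and $X$ is \emph{full} if there are none. An \emph{allocation} is a partition together with a one-to-one assignment of its bundles to the agents. A \emph{favorite} bundle of agent $i$ is one that minimizes $C_i$ among the three.

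\begin{definition}[2-EFX]
Agent $i$ \emph{accepts} the bundle $X_j$ of a partition $X$ if
\[
C_i(X_j\setminus c)\le 2\,C_i(X_k)\qquad\text{for all } c\in X_j \text{ and all } k\ne j.
\]
An allocation is \emph{2-EFX} if every agent accepts her own bundle.
\end{definition}

\begin{definition}[Flexible partition]
A partition is \emph{flexible} if each of agents 1 and 2 accepts at least two bundles, and every bundle is accepted by at least one of these two agents.
\end{definition}

\noindent\textbf{Basic facts.} We use the following three facts.
\begin{itemize}
\item[(F1)] Every agent accepts her favorite bundles and every bundle with at most one chore.
\item[(F2)] An agent who accepts a bundle still accepts it after a chore is added to a different bundle.
\item[(F3)] From a flexible partition we obtain a 2-EFX allocation in which agent 3 holds a favorite bundle.
\end{itemize}
The first two follow from monotonicity. For (F3), give agent 3 a favorite bundle. Each of agents 1 and 2 accepts at least one of the two remaining bundles, and together they accept both. So they can be given distinct bundles that they accept.

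\medskip
\noindent\textbf{Top pairs.} For $m\ge2$, fix for each agent $i$ a set $T_i$ of two most costly chores, breaking ties arbitrarily. Thus $C_i(b)\le C_i(c)$ for all $b\notin T_i$ and $c\in T_i$. We call $T_i$ her \emph{top pair}. A partition \emph{separates} $T_i$ if the two chores of $T_i$ lie in two different bundles. This remains true when further chores are added.

\section{2-EFX Existence for Three Agents with Subadditive Cost Functions}\label{sec:main}

We first show how to add one chore, and then how to add all remaining chores in two situations. The theorem follows because every instance has an obvious starting point of one of the two kinds.

\subsection{Allocating the Remaining Chores}

\begin{lemma}\label{lem:step}
Let $C_i$ be subadditive and let $X$ separate $T_i$. If an unallocated chore $b$ is added to a favorite bundle $X_j$ of agent $i$, then she accepts the enlarged bundle.
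\end{lemma}

\begin{proof}
Let $k\ne j$. At least one of $X_j$ and $X_k$ contains a chore of $T_i$, and $b\notin T_i$. Hence $C_i(b)\le\max\{C_i(X_j),C_i(X_k)\}=C_i(X_k)$, and so
\[
C_i(X_j\cup b)\le C_i(X_j)+C_i(b)\le 2\,C_i(X_k).
\]
Removing a chore from $X_j\cup b$ does not increase its cost.
\end{proof}

\begin{lemma}\label{lem:flexible}
Let $C_1$ and $C_2$ be subadditive. Every flexible partition that separates $T_1$ and $T_2$ extends to a full flexible partition.
\end{lemma}

\begin{proof}
It suffices to add one unallocated chore $b$ and keep the partition flexible. Choose favorite bundles $X_p$ and $X_q$ of agents 1 and 2, respectively.

If $p=q$, add $b$ to this bundle. By Lemma~\ref{lem:step} and (F2), both agents still accept every bundle that they accepted before.

If $p\ne q$, let $X_r$ be the third bundle. One of the two agents accepts it, and by symmetry we may assume that agent 2 does. Add $b$ to $X_p$. By Lemma~\ref{lem:step} and (F2), agent 1 accepts the enlarged bundle and every other bundle that she accepted before. By (F1) and (F2), agent 2 accepts $X_q$ and $X_r$. So each of them accepts at least two bundles, and together they accept all three.
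\end{proof}

\begin{lemma}\label{lem:trading}
Let $C_1$, $C_2$ and $C_3$ be subadditive. If some 2-EFX allocation separates $T_1$, $T_2$ and $T_3$, then a full 2-EFX allocation exists.
\end{lemma}

\begin{proof}
Again it suffices to add one unallocated chore $b$. Let each agent point to the holder of one of her favorite bundles, possibly herself. The pointers contain a cycle, possibly a loop. Give each agent on this cycle the bundle of the agent she points to. The partition is unchanged, so the allocation is still 2-EFX by (F1), and now some agent holds a favorite bundle. Add $b$ to her bundle. By Lemma~\ref{lem:step} and (F2), the allocation remains 2-EFX.
\end{proof}

\subsection{Constructing a Full 2-EFX Allocation}

\begin{theorem}[\citealp{AADM}]\label{thm:main}
For three agents with monotone subadditive cost functions, a full 2-EFX allocation exists and can be computed in polynomial time from value oracles.
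\end{theorem}

\begin{proof}
If $m\le3$, give each agent at most one chore. Otherwise, consider the three top pairs.

\medskip
\noindent\textbf{Case A, two top pairs intersect.}
Number the agents so that $T_1\cap T_2\ne\emptyset$. Then $|T_1\cup T_2|\le3$, so we can put the chores of $T_1\cup T_2$ into distinct bundles. This partition separates $T_1$ and $T_2$, and it is flexible by (F1). Apply Lemma~\ref{lem:flexible} and then (F3).

\medskip
\noindent\textbf{Case B, the top pairs are pairwise disjoint.}
Let each agent hand one chore of her top pair to each of the other two agents. This separates all three pairs. Agent $i$ holds two chores outside $T_i$, so removing either one leaves a single chore outside $T_i$. Each other bundle contains a chore of $T_i$ and therefore costs her at least as much. Thus the allocation is 2-EFX. Apply Lemma~\ref{lem:trading}.

\medskip
\noindent\textbf{Running time.}
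The top pairs are found in $O(m)$ steps. In Lemma~\ref{lem:flexible} we store the acceptances established by the argument, so acceptance never has to be tested. Adding a chore then requires only finding favorite bundles, which takes at most nine oracle calls. The whole algorithm takes $O(m)$ steps.
\end{proof}

\section{2-EFX Existence with One General Cost Function}\label{sec:general}

Case A uses $C_3$ only for the final choice of a bundle. We now show that agents 1 and 2 can form the bundles on their own even when their top pairs are disjoint.

\begin{theorem}\label{thm:general}
Let $C_1$ and $C_2$ be monotone and subadditive, and let $C_3$ be any monotone cost function. Then there is a full 2-EFX allocation in which agent 3 envies nobody. It can be computed from value oracles in $O(m)$ steps, with only three evaluations of $C_3$.
\end{theorem}

By Lemma~\ref{lem:flexible} and (F3), and since the case $m\le3$ is immediate, the theorem follows from the next lemma.

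\begin{lemma}\label{lem:start}
Let $C_1$ and $C_2$ be subadditive and let $m\ge4$. In $O(m)$ steps, without evaluating $C_3$, one can find a flexible partition that is full or separates both $T_1$ and $T_2$.
\end{lemma}

\begin{proof}
If $T_1\cap T_2\neq\emptyset$, use the starting partition of Case A. So let $T_1$ and $T_2$ be disjoint, and put $Z=[m]\setminus(T_1\cup T_2)$. For $i\in\{1,2\}$, write $T_i=\{a_i,b_i\}$ with $C_i(a_i)\ge C_i(b_i)$, and put $t_i=C_i(b_i)$. Every chore other than $a_i$ costs agent $i$ at most $t_i$. Call a set $S$ \emph{heavy} for agent $i$ if $C_i(S)\ge t_i/2$. By the definition of acceptance, agent $i$ accepts
\begin{itemize}
\item[(i)] a bundle that costs her at most $2t_i$, if each other bundle contains a chore of $T_i$;
\item[(ii)] a bundle of two chores other than $a_i$, if both other bundles are heavy for her.
\end{itemize}

If $C_i([m]\setminus T_i)\le2t_i$ for some $i\in\{1,2\}$, then the full partition $(\{a_i\},\{b_i\},[m]\setminus T_i)$ is flexible by (F1) and (i). Otherwise, subadditivity and the bounds $C_1(b_2)\le t_1$ and $C_2(b_1)\le t_2$ give
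\begin{equation}\label{eq:rest}
C_1(Z\cup a_2)>t_1\qquad\text{and}\qquad C_2(Z\cup a_1)>t_2 .
\end{equation}
Starting from $D=\emptyset$, add chores of $Z$ one at a time until $D$ is heavy for at least one of the two agents or $D=Z$. Adding a chore of $Z$ to a set that is not heavy for agent $i$ gives a set that costs her at most $t_i/2+t_i$. Hence $C_i(D)\le2t_i$ for both agents.

Suppose that $D$ is heavy for both. The partition
\[
\bigl(\{b_1,a_2\},\ D,\ \{a_1,b_2\}\bigr)
\]
separates $T_1$ and $T_2$. Both agents accept $D$ by (i). By (ii), agent 1 accepts the first bundle and agent 2 the last. So the partition is flexible.

Otherwise we may assume, by symmetry, that $D$ is not heavy for agent 2. Then $(Z\setminus D)\cup a_1$ is heavy for agent 2, by \eqref{eq:rest} and subadditivity. Also $D\cup a_2$ is heavy for agent 1, because either $D$ is, or $D=Z$ and \eqref{eq:rest} applies. Starting from $P=\{a_2\}$, add chores of $D$ one at a time until $P$ is heavy for agent 1. Starting from $R=\{a_1\}$, add chores of $Z\setminus D$ one at a time until $R$ is heavy for agent 2. As before, $C_1(P)\le2t_1$ and $C_2(R)\le2t_2$; this also holds if nothing was added. The partition
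\[
\bigl(P,\ \{b_1,b_2\},\ R\bigr)
\]
separates $T_1$ and $T_2$. Both agents accept the middle bundle by (ii). By (i), agent 1 accepts $P$ and agent 2 accepts $R$. So the partition is flexible.

Each of $D$, $P$ and $R$ is built in one pass over the chores, which gives the running time.
\end{proof}

\section{Conclusion and Future Work}

For three agents with monotone subadditive costs, a 2-EFX allocation can be built greedily once we know whether two top pairs intersect. With a more careful start, one of the agents may have any monotone cost function and may choose first. We do not know whether a constant factor can be guaranteed when only one of the three agents is subadditive. The best factor for three subadditive agents also remains to be determined; it lies between $2^{1/3}$ \citep{Chr} and 2. Finally, it would be interesting to know whether setting one agent aside leads to a 2-EFX allocation for four subadditive agents.

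\end{document}
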